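# Lipschitz Quasi-Stochastic Approximation in Two Timescales: Universal Dynamics and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-stochastic approximation (QSA) replaces random sampling by a deterministic probing signal. Lauand and Meyn obtain fast convergence of two timescale QSA for twice continuously differentiable vector fields and small fast gain $\beta$. We show that this theory cannot be extended to Lipschitz vector fields using any non-constant, uniquely ergodic probing signal for which Poisson's equation has a continuous solution.

Given such a signal and a smooth flow on a closed manifold, we construct a Lipschitz problem with a stable *linear* mean flow whose fast variable reproduces the given flow at amplitude of order $\beta$. This holds for every small $\beta$ and almost every initial condition. The slow variable can then fail to converge, or have Gaussian errors of Monte Carlo size, even after linear filtering and Polyak–Ruppert averaging.

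For the sinusoidal signals of Lauand and Meyn, such problems exist as soon as the Lipschitz constant allowed for the noise exceeds the contraction rate of the mean flow. This threshold is sharp. Smooth versions, with second derivatives $O(1/\delta)$, behave in the same way when $\beta$ is small but exceeds a multiple of $\delta$. This second threshold is sharp up to a constant.

## 1 Introduction

Stochastic approximation (SA) finds a root of an expectation by sampling. When the samples are under the designer's control, a deterministic *probing signal* $\xi_t$ can do much better: squared errors approaching $t^{-4}$ are obtained in [3], against $t^{-1}$ for random sampling.

Lauand and Meyn [1] study the two timescale algorithm
$$
\tfrac{d}{dt}\Theta_t=a_t\,g(\Theta_t,\Lambda_t,\xi_t),\qquad \tfrac{d}{dt}\Lambda_t=\beta\,h(\Theta_t,\Lambda_t,\xi_t),\tag{1}
$$
with $a_t=(1+t)^{-\rho}$ and $\frac12<\rho<1$. Its target is the root $(\theta^*,\lambda^*)$ of the mean vector fields $\bar g,\bar h$. For small $\beta$ they conclude that $\Theta_t=\theta^\beta+O(a_t)$, where $\theta^\beta-\theta^*$ is $O(\beta)$, or $O(\beta^2)$ after filtering.

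Their analysis rests on *coupling*: with $\theta$ frozen, any two solutions of the fast ODE approach one another. Coupling is deduced from stability of the mean flow, assuming that $g$ and $h$ are twice continuously differentiable.

One would like to require smoothness only of the mean vector fields. Learning algorithms often have kinks, and in Q-learning with tied optimal actions a kink lies at the root [10]. One might also hope to compensate for a kink by choosing a better probing signal.

The obstacle lies in the property that makes QSA fast. A continuous solution to Poisson's equation keeps the accumulated sampling error bounded. We show that this error is then necessarily dependent on the current sample. A kink can convert that dependence into drift, which the mean vector field does not detect.

**Contributions** All of the examples have stable linear mean flows. Items (i)–(iii) apply to every signal satisfying (S1) below, with examples that depend on the signal.

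(i) Thm. 2.1 reproduces any smooth flow on a closed manifold within the fast ODE. A single Lipschitz vector field works for every small $\beta$.

(ii) Thm. 2.2 gives one example in which $\Theta_t$ does not converge. In a second example its squared error is of order at least $\beta a_t$, and that of its running average is of order at least $\beta/t$. Only the initial condition is random.

(iii) Prop. 2.3 supplies matching positive results. For second derivatives of size $1/\delta$, and a noise Lipschitz constant above a signal-dependent threshold, the largest gain below which coupling is guaranteed has order exactly $\delta$. For the signals of [1], that threshold is exactly the contraction rate of the mean flow.

(iv) Prop. 3.1 shows that non-convergence needs only two scalar equations, one sinusoid and one absolute value.

**Literature Survey** Coupling for smooth constant gain QSA is established in [2]. Its ancestor is Bogolyubov's second theorem in averaging theory [14]. Buică, Llibre and Makarenkov [6, Thm. 2.5] extend that theorem to periodic Lipschitz systems that are suitably differentiable near the root, outside a set of times of small measure. Our nonsmooth examples do not have this property. Prop. 2.3 uses only standard averaging arguments.

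The closest construction is due to Sontag [7]. He passes an input through a filter, a rectifier and a second filter, and uses the result to switch on an arbitrary vector field. His systems converge for constant inputs and are chaotic for certain periodic ones; see also [8]. We use the same cascade idea, under different constraints: the *mean* vector field is exactly linear, the signal is prescribed, and the gain is arbitrarily small.

Placing dynamics in the angular variables of a homogeneous vector field is also a known device; see, for example, [13]. Our central limit theorem uses the method of Salem and Zygmund [12].

Kong and Tao [9] obtain chaos in gradient descent when the step size does not resolve the fine structure of the objective. That is an effect of discretization, whereas (1) evolves in continuous time. For random sampling, bias at a kink is analyzed in [10], and two timescale lower bounds are given in [11].

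**Organization** Section 2 states the main results and identifies the dependence behind them. Section 3 contains examples, and Section 4 open questions. The construction is carried out in Appendix A, and the error bounds are proved in Appendix B.

## 2 Two Timescale QSA with Lipschitz Vector Fields

### 2.1 Assumptions

It suffices to consider scalar signals, since an example may ignore all but one coordinate of a vector signal.

**(S1)** $\xi_t=G(\Phi_t)$, where $\Phi$ is an orbit of a continuous flow on a compact metric space $\Omega$ with a unique invariant probability measure $\pi$. The function $G$ is continuous and not $\pi$-a.s. constant. Poisson's equation has a continuous solution: $\frac{d}{dt}P_1(\Phi_t)=\xi_t-\mathsf E[\xi]$ along every orbit, for some continuous $P_1$.

Expectations of functions of $\Phi$ are taken under $\pi$. After an affine change of $\xi$, we assume $\mathsf E[\xi]=0$ and $\mathsf E[\xi^2]=1$. Write $w_j(\xi)=\xi^j-\mathsf E[\xi^j]$.

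By unique ergodicity, time averages of a continuous function of $\Phi$ converge to its mean, uniformly in the starting point. The same then holds for exponentially weighted averages.

The signals in Assumption (A0) of [1] are covered by the following special case.

**(S2)** $\xi_t$ is not constant, and is an analytic function of $K$ sinusoids $\cos(2\pi[\omega_it+\phi_i])$. Each $\omega_i$ is the logarithm of a rational number.

In this case $\Omega$ is the orbit closure of the phases, a torus of dimension at most $K$. Baker's theorem [4] states that for $k\in\mathbb Z^K$, either $k\cdot\omega=0$ or $|k\cdot\omega|\ge c|k|^{-C}$. Dividing Fourier coefficients therefore gives an analytic solution to Poisson's equation for every $w_j(\xi)$. In particular, (S2) implies (S1).

For minimal flows, the Poisson condition in (S1) is necessary for the $O(\beta)$ bound of [1] on the fast variable. Indeed, suppose that $\frac d{dt}\Lambda=\beta(-\Lambda+\xi)$ satisfies $\limsup|\Lambda_t|\le C\beta$ for all small $\beta$. By minimality, its steady state is bounded by $C\beta$ on all of $\Omega$. Integrating gives $|\int_0^T\xi_t\,dt|\le 2C+C\beta T$, and we may let $\beta\to0$. The Gottschalk–Hedlund theorem [5] says that, for a minimal flow, boundedness of these integrals implies a continuous solution to Poisson's equation.

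**The problem class** Consider
$$
g(\theta,\lambda)=\lambda-\theta,\qquad h(\lambda,\xi)=-\lambda+\sum_{j=1}^N w_j(\xi)h_j(\lambda),\tag{2}
$$
with $\theta,\lambda\in\mathbb R^d$ and bounded Lipschitz coefficients $h_j$. We write $h\in\mathcal H(\kappa)$ if the sum in (2) is $\kappa$-Lipschitz in $\lambda$ for each $\xi\in G(\Omega)$. Here $\bar h(\lambda)=-\lambda$ and $\theta^*=\lambda^*=0$, so the fast mean flow contracts at rate one.

An *admissible family* is a set $\{h^\delta:0\le\delta\le1\}\subset\mathcal H(\kappa)$, with common $d$ and $N$, such that for a constant $L$:

- all coefficients are bounded by $L$ and are $L$-Lipschitz;
- for $\delta>0$ they are $C^\infty$, with second derivatives bounded by $L/\delta$.

For $\delta>0$, and $\xi$ in the range of the signal, these problems satisfy Assumptions (A1)–(A6) of [1]. We read (A6) as asking for Lyapunov functions with Lipschitz gradients, as in the appendix of [1]. For $\delta=0$, only differentiability of $h$ may fail.

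A *filter* means a stable finite-dimensional linear time-invariant system with unit DC gain, whose output $\Lambda^{\mathsf F}$ replaces $\Lambda$ in the slow equation. It may depend on $\beta$. The identity and the second order filter of [1] are included.

### 2.2 Main Results

Take $\ell=1$ under (S1), or $\ell=K+1$ under (S2). Let $u=(w_1,\dots,w_\ell)$, and let $P:\Omega\to\mathbb R^\ell$ be a continuous zero-mean solution of
$$\tfrac d{dt}P(\Phi_t)=u(\xi_t).$$
Define $\Delta\in[0,1]$ as the total variation distance between the law of $(P(\Phi),\xi)$ and the product of its marginals. Prop. 2.4 shows that $\Delta>0$ under (S1), and $\Delta=1$ under (S2).

A superscript $1$ denotes the first coordinate.

**Theorem 2.1 (Universality).** *Suppose that (S1) holds and $\kappa>1/\Delta$. Let $\varphi$ be a smooth flow on a closed connected manifold $M$, and let $v:M\to\mathbb R$ be smooth. Then there are an admissible family in $\mathcal H(\kappa)$ and constants $\eta,\beta_0,c,C>0$ with the following property.*

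*Let $0<\beta\le\beta_0$ and $\beta\ge C\delta$, and let $\Lambda_0$ have a density. Almost surely, for all large $t$, the solution of the fast ODE with vector field $h^\delta$ satisfies*
$$
\Lambda^1_t=A_t\,v(\varphi_{\tau_t}(Y))+O(e^{-\eta\beta t}),\qquad \tau_t=\eta\beta t+\eta\log(A_t/\beta),\tag{3}
$$
$$
c\beta\le A_t\le C\beta,\qquad |\tfrac d{dt}\tau_t|\le C\beta.\tag{4}
$$
*Here $Y\in M$ is a function of $\Lambda_0$, and has a density conditionally on the process $A$.*

For example, take the stationary flow on the circle and $v=\cos$. Solutions with the same $A$ and different values of $\cos Y$ stay apart, so coupling fails.

Two other choices give lower bounds for the slow variable. Let $\widehat\Theta_t$ denote either $\Theta_t$ or its average $t^{-1}\int_0^t\Theta_s\,ds$. Set $\alpha_t=a_t$ in the first case and $\alpha_t=1/t$ in the second.

**Theorem 2.2 (Lower Bounds).** *Suppose that (S1) holds and $\kappa>1/\Delta$. Each of the following is realized by an admissible family in $\mathcal H(\kappa)$. It holds for $\beta,\delta,\Lambda_0$ as in Thm. 2.1, for every $\Theta_0$, every filter, and both choices of $\widehat\Theta$.*

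*(i) Almost surely, $\liminf_t\widehat\Theta^1_t\le-c\beta$ and $\limsup_t\widehat\Theta^1_t\ge c\beta$.*

*(ii) $\widehat\Theta^1_t/\sigma_t$ converges in law to $N(0,1)$. The random normalization satisfies $c\beta\alpha_t\le\sigma_t^2\le C\beta\alpha_t$ for all large $t$, almost surely. In particular,*
$$\liminf_{t\to\infty}\alpha_t^{-1}\mathsf E\|\widehat\Theta_t-\theta^*\|^2\ge c\beta .$$

In (i) no limit $\theta^\beta$ exists. In (ii) the fluctuations have the size $\sqrt{a_t}$ familiar from SA, in place of $a_t$.

**Proposition 2.3 (Matching Bounds).** *Suppose that (S1) holds, and that $h\in\mathcal H(\kappa)$ has coefficients that are bounded by $L$ and $L$-Lipschitz. There are $c,C>0$, depending only on $N$, $L$ and the signal, such that:*

*(i) If $\kappa<1$, solutions couple at exponential rate $(1-\kappa)\beta$ for every $\beta>0$.*

*(ii) Suppose the coefficients are $C^1$, and let $\varpi$ be a modulus of continuity for their Jacobians on the ball of radius $C$. Solutions couple at exponential rate $\beta/2$ whenever $\beta+\varpi(C\beta)\le c$.*

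*(iii) Under (S2), $\limsup_t(\|\Lambda_t\|+\|\Theta_t\|)\le C\beta$.*

For admissible families under (S2), and small $\beta$, the results combine as follows. The constants depend on the family.

| | $\beta\le c\delta$ | $\beta\ge C\delta$ |
|---|---|---|
| $\kappa<1$ | coupling | coupling |
| $\kappa>1$ | coupling | any flow can be reproduced |

The $O(\beta)$ bound survives in every case. By Thm. 2.2 (i), in the last case it cannot be improved by filtering or averaging.

### 2.3 Dependence and Poisson's equation

For real $x$ and $\nu$, let $x_+^{1+i\nu}$ equal $xe^{i\nu\log x}$ if $x>0$, and zero otherwise. This is a Lipschitz function of $x$.

**Proposition 2.4.** *(i) Under (S1) there is $\nu\in\mathbb R$ such that*
$$m:=\mathsf E\big[(1-\xi^2)\,(P_1)_+^{1+i\nu}\big]\ne0.\tag{5}$$
*Consequently $\Delta>0$.*

*(ii) Under (S2), $\Delta=1$.*

*Proof.* (i) The support $\Omega_0$ of $\pi$ is compact and invariant. On it, $P_1$ is non-constant with zero mean, so its maximum is positive. At a maximizer the derivative along the flow vanishes, which means that $\xi=0$.

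By compactness there is a level $b$, with $0<b<\max_{\Omega_0}P_1$, such that $1-\xi^2\ge\frac12$ on $\Omega_0\cap\{P_1>b\}$. This set has positive measure. Hence the finite signed measure
$$B\mapsto\mathsf E\big[(1-\xi^2)P_1\,\mathbf 1\{P_1>0,\ \log P_1\in B\}\big]$$
is nonzero. Its Fourier transform is the expectation in (5), which is therefore nonzero for some $\nu$. Independence of $P_1$ and $\xi$ would force $m=0$, so $\Delta>0$.

(ii) The map $P$ is analytic and has rank at most $K<\ell$. The set on which its rank is maximal is open and has full measure. By the constant rank theorem, this set is a countable union of open sets $O_i$ on which $F_i\circ P=0$. Here $F_i$ is a smooth function, with nonvanishing gradient, on an open set $B_i\supset P(O_i)$.

Differentiating along the flow shows that the law of $(P,\xi)$ is carried by
$$\bigcup_i\{(x,\xi):x\in B_i,\ \nabla F_i(x)\cdot u(\xi)=0\}.$$
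For fixed $x$, the section of this set is countable, being a countable union of zero sets of nonzero polynomials. The law of $\xi$ has no atoms, since $G$ is analytic and non-constant. The set is therefore null for the product of the marginals. ∎

## 3 Examples

### 3.1 A single kink

With feedback from the slow variable, a much simpler system fails to converge. Fix $\omega>0$, let $\xi_t=\cos\omega t$, and consider the scalar equations
$$
\tfrac d{dt}\Theta=a_t(\Theta-2\Lambda),\qquad \tfrac d{dt}\Lambda=\beta\big[\Theta-\Lambda+\xi_t+3\pi(1-2\xi_t^2)|\Lambda|\big].\tag{6}
$$
The mean field $\bar h=\theta-\lambda$ has equilibrium $\lambda^*(\theta)=\theta$, and $\bar g(\theta,\lambda^*(\theta))=-\theta$. Both mean flows are linear and stable. At scale $\beta$, however, the system has the S-shaped nullcline of a relaxation oscillator.

**Proposition 3.1.** *There are $c,C,\beta_0>0$ such that, for $0<\beta\le\beta_0$ and almost every initial condition of (6),*
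$$\limsup_t|\Theta_t|\le C\beta,\qquad \limsup_t\Theta_t-\liminf_t\Theta_t\ge c\beta .$$

*Proof.* Put $\Theta=\beta\vartheta/\omega$ and $\Lambda=\beta(X+\sin\omega t)/\omega$. Then
$$
\dot\vartheta=a_t(\vartheta-2X-2\sin\omega t),\qquad \dot X=\beta\big[\vartheta-X-\sin\omega t-3\pi\cos(2\omega t)|X+\sin\omega t|\big].
$$
The average of the bracket over a period is $\vartheta-Q(X)$, where $Q(X)=X-2(1-X^2)_+^{3/2}$. The equations $\vartheta=2X=Q(X)$ have the unique solution $X_*=-1/\sqrt2$, $\vartheta_*=-\sqrt2$. Moreover $Q'(X_*)=-2$.

**1.** Let $e=X+\frac{3\pi\beta}{2\omega}\sin(2\omega t)|X|-\vartheta$ and $V=\max(|\vartheta|,4|e|)$. For small $\beta$,
$$\dot\vartheta=a_t[-\vartheta-2e+O(1+\beta V)],\qquad \dot e=\beta[-e+O(1+\beta V)]+O(a_t(1+V)).$$
For large $t$, it follows that $\dot V\le-a_tV/4$ whenever $V$ exceeds a constant. Thus $(\vartheta,X)$ is ultimately bounded, uniformly in $\beta$. This proves the upper bound.

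**2.** Suppose that $\limsup\vartheta-\liminf\vartheta<\varepsilon$, and let $\vartheta^\circ$ be a limit point. Take $\beta$ small relative to $\varepsilon$. Sampling $X$ once in each period $T=2\pi/\omega$ gives, for large $k$,
$$X_{k+1}=X_k+\beta T[\vartheta^\circ-Q(X_k)+e_k],\qquad |e_k|\le2\varepsilon .$$
Let $I=[\liminf X_k,\limsup X_k]$. Each interior point of $I$ is crossed infinitely often in both directions, by steps of size $O(\beta)$. Hence $|\vartheta^\circ-Q|\le3\varepsilon$ on $I$. If $I$ is a single point, the same bound holds because the increments vanish.

Since $Q$ is constant on no interval, the length of $I$ is $o(1)$ as $\varepsilon\to0$. Next, $\int_0^ta_s(\vartheta_s-2X_s)\,ds$ is bounded, while $\int_0^\infty a_s\,ds=\infty$. So $\vartheta-2X$ has zero as a limit point. Every limit point of the trajectory therefore satisfies $|\vartheta-Q(X)|+|\vartheta-2X|=o(1)$.

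For $\varepsilon$ small enough, the trajectory thus eventually remains in any prescribed small closed disc $U$ about $(\vartheta_*,X_*)$.

**3.** The divergence of the planar system is
$$a_t+\beta[-1-3\pi\cos(2\omega t)\,\mathrm{sign}(X+\sin\omega t)].$$
At $X=X_*$ the bracket averages to $-Q'(X_*)=2$. If $U$ is small, it averages to at least $1$ over each period along any path in $U$.

The kink is crossed transversally in $U$, so Liouville's formula applies. The set of states at time $kT$ that remain in $U$ forever has its area multiplied by at least $e^{\beta T}$ in each period, so it is null. Pulling back to time zero by the bi-Lipschitz flow, and taking the union over $k$, shows that the supposition in Step 2 holds only on a null set. ∎

### 3.2 Smooth vector fields

Take the family in Thm. 2.1 for the stationary flow on the circle, and put
$$h(\theta,\lambda,\xi)=h^{\delta(\theta)}(\lambda,\xi),\qquad \delta(\theta)=(1+\|\theta\|^2)^{-1}.$$
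By Lemma A.3 this vector field is $C^\infty$ and Lipschitz, and it satisfies (A1)–(A6). For each small $\beta$, coupling fails when $\theta$ is frozen at a sufficiently large value. The gain threshold in [1, Thm. 2.4 (i)] therefore cannot be uniform over $\theta\in\mathbb R^d$. This does not affect its use on bounded sets.

### 3.3 Independent sampling

The problems in Thm. 2.2 present no difficulty for SA. Draw $\xi_n$ independently from the law of $\xi$, and set
$$\lambda_{n+1}=\lambda_n+\beta h(\lambda_n,\xi_{n+1}),\qquad \theta_{n+1}=\theta_n+a_n(\lambda_n-\theta_n).$$
For $h\in\mathcal H(\kappa)$, each step multiplies the mean squared distance between two fast solutions by at most $(1-\beta)^2+\kappa^2\beta^2$. This is a contraction for $\beta<2/(1+\kappa^2)$, whatever the value of $\delta$.

For $\beta\le1$ the sequence $\lambda_n$ is bounded, and $\lambda_n+(\lambda_{n+1}-\lambda_n)/\beta$ is a bounded martingale difference. Martingale convergence and summation by parts show that $\sum a_n\lambda_n$ converges. Hence $\theta_n\to\theta^*$ almost surely.

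## 4 Conclusions

For Lipschitz vector fields, stability of the mean flow does not ensure convergence of two timescale QSA with fixed fast gain. No signal satisfying (S1) changes this. For smooth vector fields, the gain threshold in the theory of [1] must in general be inversely proportional to the size of the second derivatives.

Two questions remain open.

△ The threshold $\kappa=1/\Delta$ is shown to be sharp under (S2). What is the exact threshold for other signals, and what happens at the threshold?

△ The examples are built for a given signal, with the kink at the root. Can a signal that adapts to the observed trajectory restore coupling for all Lipschitz problems of the form (2), while keeping the error $O(\beta)$?

# Appendix

## A Universality

Fix $\kappa_1\in(1/\Delta,\kappa)$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $(-2,2)$.

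The first lemma turns dependence into a zero-mean weight that is positive on average along the steady state.

**Lemma A.1.** *There is $W(x,\xi)=\sum_{j\le N}w_j(\xi)W_j(x)$, with $W_j\in C_c^\infty(\mathbb R^\ell)$, such that $|W|\le1$ for $\xi\in G(\Omega)$ and $\kappa_1\mathsf E[W(P,\xi)]>1$.*

*Proof.* By the definition of $\Delta$ and regularity of measures, there is a continuous $U$, with $0\le U\le1$, whose mean under the joint law exceeds its mean under the product law by more than $1/\kappa_1$.

Let $B$ be a closed ball containing $P(\Omega)$ in its interior. By the Weierstrass theorem we may take $U$ to be a polynomial with values in $[0,1]$ on $B\times G(\Omega)$. Multiply it by a smooth cutoff in $x$ that is supported in $B$ and equals one on $P(\Omega)$. Then $W(x,\xi)=U(x,\xi)-\mathsf E[U(x,\xi)]$ has the required properties. ∎

The next lemma makes the given flow attract almost every point of a Euclidean space. Embed $M$ in $\mathbb R^n$, with $n\ge\dim M+3$, so that the first coordinate on $M$ is $v$.

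**Lemma A.2.** *There are $\eta>0$ and a smooth $J:\mathbb R^n\to\mathbb R^n$ with the following properties.*

*(i) $\kappa_1\sup\|DJ\|<\kappa$, and $(1+\|x\|)^j\|D^jJ(x)\|$ is bounded for $j=0,1,2$.*

*(ii) Let $\Psi$ be the flow of $J(x)-x$. There are an open set $\mathcal B\subset\mathbb R^n$ with null complement, and a smooth submersion $\mathcal Y:\mathcal B\to M$, such that*
$$\Psi_s(x)=\varphi_{\eta s}(\mathcal Y(x))+O(e^{-\eta s}),\qquad x\in\mathcal B,\ s\to\infty .$$

*Proof.* Let $k=\dim M$, let $D(x)$ be the distance to $M$, and let $\Pi$ be the nearest point projection near $M$. The potential $V(x)=\int_M\|x-z\|^{2-n}dz$ is harmonic off $M$.

For $x\notin M$ near $M$, put $\hat n=(x-\Pi x)/D$. For $z\in M$,
$$(z-x)\cdot\hat n\le-D+C\|z-\Pi x\|^2\le-D+4C\|z-x\|^2 .$$
Also $\int_M\|x-z\|^{-n}dz\ge cD^{k-n}$ and $V(x)\le CD^{k+2-n}$. Therefore, for some small $e>0$,
$$\hat n\cdot\nabla V\le-cD^{k+1-n}+CD^{k+2-n}<0,\qquad 0<D\le2e .$$

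Let $F_0$ be the generator of $\varphi$. After decreasing $e$, define on $\{D\le2e\}$
$$F_1(x)=\big(\partial\Pi(x)|_{T_{\Pi x}M}\big)^{-1}F_0(\Pi x)-(x-\Pi x).$$
Along $F_1$, the point $\Pi x$ follows $\varphi$ and $\dot D=-D$. Set $F=\chi(D/e)F_1+(1-\chi(D/e))\nabla V$. Then $D$ strictly decreases along $F$ on $\{0<D\le2e\}$.

Choose $R$ so that $\{D\le2e\}\subset\{\|x\|<R\}$. Then $x\cdot\nabla V<0$ for $\|x\|\ge R$. Let $\zeta$ be smooth, with $0\le\zeta'\le1$, $\zeta(s)=s$ on $[0,R]$, $\zeta(s)<s$ for $s>R$, and $\zeta$ constant for large $s$. Define
$$J(x)=\zeta(\|x\|)\frac{x}{\|x\|}+\eta\,\chi(\|x\|/R)F(x).$$
The first term is 1-Lipschitz and homogeneous of degree zero near infinity. The second has compact support. This gives (i) for small $\eta$.

The vector field $J(x)-x$ points strictly inward on $\{\|x\|\ge R\}$, and equals $\eta F$ inside. Let $\mathcal B$ be the set of points whose orbits enter $\{D<e\}$. For $x\in\mathcal B$, the point $\mathcal Y(x)=\varphi_{-\eta s}(\Pi\Psi_s(x))$ does not depend on $s$ once $s$ is large. This defines a submersion with the stated asymptotics.

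Every other orbit enters the compact set $Z$ of points whose forward orbits stay in $\{\|x\|\le R,\ D\ge2e\}$. There the vector field is $\eta\nabla V$, which has zero divergence. So $\Psi_1(Z)\subset Z$ has the same volume as $Z$, and $\int_ZV\circ\Psi_1=\int_ZV$.

On $Z$ we have $V\circ\Psi_1>V$, except at critical points of $V$. These form a null set, since $V$ is analytic and non-constant on the connected set $\mathbb R^n\setminus M$. Hence $Z$ is null, and so is the complement of $\mathcal B$. ∎

**The vector field** Set $\chi_0=\chi$, and $\chi_\delta(s)=\chi(s)(1-\chi(s/\delta))$ for $\delta>0$. Then $\chi_\delta=1$ on $\{2\delta\le|s|\le1\}$, and $|s|^j|\chi_\delta^{(j)}(s)|$ is bounded uniformly in $\delta$ for each $j$.

Write $\lambda=(y,r,q,p)\in\mathbb R^n\times\mathbb R\times\mathbb C\times\mathbb R^\ell$. With $\nu,m$ from (5) and a small $\varepsilon>0$, define $h^\delta$ through
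$$
\begin{aligned}
\dot p&=\beta[-p+u(\xi)],\\
\dot q&=\beta\big[-q+\varepsilon m^{-1}(1-\xi^2)\chi_\delta(p_1)(p_1)_+^{1+i\nu}\big],\\
\dot r&=\beta[-r+S],\\
\dot y&=\beta[-y+H],
\end{aligned}\tag{7}
$$
where
$$
S=\kappa_1\chi_\delta(|q|)\,W\Big(\frac{\varepsilon p}{|q|},\xi\Big)\,\varepsilon|q|\tanh\frac{r}{\varepsilon|q|},\qquad
H=\varepsilon\,\chi_\delta(r)\,\mathrm{sign}(r)\,S\,J\Big(\frac{y}{\varepsilon|r|}\Big).
$$
We take $S=0$ when $q=0$, and $H=0$ when $r=0$.

Each block has one task. The variable $p$ tracks $\beta P$, and $|q|$ measures $\beta$, which $h^\delta$ does not contain. The variable $r$ is sustained by the dependence between $P$ and $\xi$. Finally, the ratio $y/(\varepsilon|r|)$ runs the given flow.

**Lemma A.3.** *For small fixed $\varepsilon$, (7) is an admissible family in $\mathcal H(\kappa)$. For $\delta>0$ it is jointly smooth in $(\delta,\lambda)$, with bounded derivative in $\delta$.*

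*Proof.* The vector field has the form (2) with bounded coefficients. It is continuous, because
$$|S|\le\kappa_1\min(|r|,\varepsilon|q|),\qquad \|H\|\le C\varepsilon|S|.$$
It is smooth off $\{p_1=0\}\cup\{q=0\}\cup\{r=0\}$. Off this set we have, with $C$ independent of $\varepsilon$ and $\delta$,
$$|\partial_rS|\le\kappa_1,\quad \|\partial_{p,q}S\|\le C\varepsilon,\quad \|\partial_yH\|\le\kappa_1\sup\|DJ\|,\quad \|\partial_{p,q,r}H\|\le C\varepsilon .$$
These bounds use the compact support of $W$, boundedness of $s\tanh'(s)$, and Lemma A.2 (i). The forcing term in the $q$ equation also has derivative $O(\varepsilon)$.

The Jacobian of $h^\delta+\lambda$ is thus within $O(\varepsilon)$ of a block diagonal matrix whose norm is at most $\kappa_1\max(1,\sup\|DJ\|)<\kappa$. A generic segment meets the exceptional set only finitely often. So $h^\delta+\lambda$ is $\kappa$-Lipschitz for small $\varepsilon$. The same calculation with $W_j$ in place of $W$ bounds the Lipschitz constants of the coefficients.

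Now fix $\varepsilon$ and let $\delta>0$. The cutoffs remove all singularities. The second derivatives of the $q$ forcing, of $S$ and of $H$ are respectively $O(1/|p_1|)$, $O(1/|q|)$ and $O(1/|q|+1/|r|)$. Each is $O(1/\delta)$ on the support of the term concerned, and the same holds coefficient by coefficient.

Finally, $\partial_\delta\chi_\delta(s)$ is $O(1/\delta)$ and is supported in $\{|s|\le2\delta\}$. Each cutoff $\chi_\delta(s)$ multiplies a term of size $O(|s|)$, so the derivative in $\delta$ is bounded. ∎

**Lemma A.4.** *If $\beta$ and $\delta/\beta$ are small enough and $r_0\ne0$, then $c\beta\le|r_t|\le C\beta$ for all large $t$. The constants do not depend on $\beta$, $\delta$ or the initial condition.*

*Proof.* Write $o(1)$ for a term whose upper limit in norm, as $t\to\infty$, tends to zero with $\beta+\delta/\beta$, uniformly in the initial condition. Integration by parts gives
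$$\beta\int_0^\infty e^{-\beta s}u(\xi_{t-s})\,ds=\beta P(\Phi_t)-\beta^2\int_0^\infty e^{-\beta s}P(\Phi_{t-s})\,ds .$$
By unique ergodicity, $p_t=\beta[P(\Phi_t)+o(1)]$. The cutoff changes the forcing of $q$ by $O(\delta)$, so this forcing equals
$$\varepsilon\beta^{1+i\nu}\big[m^{-1}(1-\xi_t^2)(P_1(\Phi_t))_+^{1+i\nu}+o(1)\big].$$
Unique ergodicity and (5) now give $q_t=\varepsilon\beta^{1+i\nu}(1+o(1))$. Therefore, for large $t$,
$$\tfrac12\varepsilon\beta\le|q_t|\le2\varepsilon\beta,\qquad \chi_\delta(|q_t|)=1,\qquad \varepsilon p_t/|q_t|=P(\Phi_t)+o(1).$$
Since $|S|\le\kappa_1\varepsilon|q|$, the upper bound on $|r_t|$ follows.

Since $|S|\le\kappa_1|r|$, the variable $r_t$ never vanishes. With $\Gamma_t=S_t/r_t$,
$$\tfrac d{dt}\log|r_t|=\beta(\Gamma_t-1),\qquad |\Gamma_t|\le\kappa_1.\tag{8}$$

Write $\kappa_1\mathsf E[W(P,\xi)]=1+4\mu$, where $\mu>0$. Choose $T_0$ so that $\kappa_1W(P(\Phi_t),\xi_t)$ averages to at least $1+3\mu$ on every interval of length $T_0$. For large $t$, the corresponding averages of $\kappa_1W(\varepsilon p_t/|q_t|,\xi_t)$ are at least $1+2\mu$.

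Because $\tanh(s)/s\to1$ as $s\to0$, there is $c_1>0$ such that $\Gamma_t$ is within $\mu$ of this last function whenever $|r_t|\le2c_1\beta$.

Take $\beta T_0(1+\kappa_1)\le\log2$. By (8), $|r|$ changes by at most a factor of two on an interval of length $T_0$. If such an interval starts with $|r|\le c_1\beta$, then $|r|$ is multiplied over the interval by at least $e^{\mu\beta T_0}$. Hence $|r_t|\ge c_1\beta/4$ for all large $t$. ∎

*Proof of Thm. 2.1.* Fix $(r_0,q_0,p_0)$ with $r_0\ne0$. This determines $A_t:=\varepsilon|r_t|$. Define $\tau_t$ by (3). Equation (8) gives $\dot\tau_t=\eta\beta\Gamma_t$, so (4) follows from Lemma A.4.

For $\beta$ and $\delta/\beta$ small, there is a time $T$, depending only on $(r_0,q_0,p_0)$, after which $\chi_\delta(r_t)=1$. Put $x_t=y_t/A_t$. For $t\ge T$ we have $H=A_t\Gamma_tJ(x_t)$, so
$$\dot x=\beta[-x+\Gamma J(x)]-\beta(\Gamma-1)x=\beta\Gamma\,[J(x)-x].$$
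Thus $x_t=\Psi_{(\tau_t-\tau_T)/\eta}(x_T)$ exactly. The flow $\Psi$ is complete, so $\tau$ need not be monotone.

The map $y_0\mapsto x_T$ is a diffeomorphism. Hence $x_T\in\mathcal B$ for almost every $y_0$. Lemma A.2 (ii) then gives (3), with $Y=\varphi_{-\tau_T}(\mathcal Y(x_T))$.

Conditionally on $(r_0,q_0,p_0)$, the variable $y_0$ has a density. Submersions preserve absolute continuity, so $Y$ has a conditional density as well. ∎

## B Estimation Error Bounds

We first remove the filter. If it is $\dot z=\mathsf Az+\mathsf B\Lambda$, $\Lambda^{\mathsf F}=\mathsf Cz+\mathsf D\Lambda$, then unit DC gain gives
$$\Lambda^{\mathsf F}-\Lambda=\tfrac d{dt}(\mathsf C\mathsf A^{-1}z).\tag{9}$$
The state $z$ is bounded because $\Lambda$ is bounded.

**Lemma B.1.** *For either choice of $\widehat\Theta$ and any filter,*
$$\widehat\Theta_t=\int_0^t\mathcal K_t(s)\Lambda_s\,ds+O(a_t).$$
*The weights satisfy $0\le\mathcal K_t\le C\alpha_t$ and have total mass at most one. Their mass on $[t/\log t,t]$ tends to one. For large $t$, they are at least $c\alpha_t$ on a subinterval of $[t/4,t]$ of length $c/\alpha_t$.*

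*Proof.* For $\Theta_t$, the weight is $k_t(s)=a_s\exp(-\int_s^ta)$. It increases in $s$, since $a_s>\rho/(1+s)$, so $k_t\le a_t$. Integration by parts then shows that (9) contributes $O(a_t)$. The same bound holds for the contribution of $\Theta_0$. For large $t$ we have $k_t\ge e^{-2}a_t$ on $[t-1/a_t,t]$. The mass on $[s,t]$ is $1-\exp(-\int_s^ta)$, which gives the remaining claims.

For the average, $\mathcal K_t(s)=t^{-1}\int_s^tk_{t'}(s)\,dt'$, and the running average of $O(a_t)$ is $O(a_t)$. Let $I_s=\int_s^\infty\exp(-\int_s^{t'}a)\,dt'$. Integration by parts gives $I_s\le1/a_s+\rho I_s$. Hence
$$1-\exp\Big(-\int_s^ta\Big)\le t\,\mathcal K_t(s)\le\frac1{1-\rho}.$$
The claims follow, using the subinterval $[t/4,t/2]$. ∎

Since $\rho>\frac12$, the remainder $O(a_t)$ is $o(\sqrt{\alpha_t})$ in both cases.

*Proof of Thm. 2.2 (i).* On $M=(\mathbb R/2\pi\mathbb Z)^3$, take $v=\cos z_3$ and the flow
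$$\dot z_1=1-\cos z_1,\qquad \dot z_2=-\tfrac12\sin z_1\,(1-\cos z_2),\qquad \dot z_3=\tfrac14\sin z_1\sin z_2 .$$
Suppose $z_1(0)$ and $z_2(0)$ are nonzero. Then $\cot(z_1/2)=c_1-\tau$, and so
$$s(\tau):=-\tfrac12\int_0^\tau\sin z_1=\tfrac12\log(1+(\tau-c_1)^2)+\text{const}.$$
The same calculation in the time $s$ gives $z_3=\frac12\log(1+(s-c_2)^2)+\text{const}$. Hence $z_3=\log\log\tau+\text{const}+o(1)$.

By Thm. 2.1, almost surely $\Lambda_t^1=A_t\cos(\log\log t+\phi)+o(1)$ for some $\phi$. The function $\log\log$ varies by $o(1)$ on $[t/\log t,t]$. Lemma B.1 therefore gives
$$\widehat\Theta^1_t=\bar A_t\cos(\log\log t+\phi)+o(1),\qquad c\beta\le\bar A_t\le C\beta ,$$
which proves (i). ∎

*Proof of Thm. 2.2 (ii).* Let $B=\begin{pmatrix}3&1\\2&1\end{pmatrix}$ act on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Let $M$ be $\mathbb T^2\times\mathbb R$ with $(z,s+1)$ identified with $(Bz,s)$, and let $\varphi$ be translation in $s$. Take
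$$v(z,s)=\psi(s)\cos(2\pi z_1),\qquad 0\le s<1,$$
where $\psi\ge0$ is smooth, is supported in $(0,1)$, and has integral one.

Write $Y=(z,s_0)$ with $s_0\in[0,1)$, and condition on $A$ and $s_0$. Then $z$ has a density. Choose $T$ so that (4) holds and $\tau_t\ge0$ for $t\ge T$. By (3) and Lemma B.1,
$$\widehat\Theta^1_t=\sum_{k\ge0}c_k(t)\cos(2\pi l_k\cdot z)+o(\sqrt{\alpha_t}),$$
where
$$l_k=(B^{\mathsf T})^ke_1,\qquad c_k(t)=\int_T^t\mathcal K_t(s)A_s\,\psi(s_0+\tau_s-k)\,ds .$$
Set $\sigma_t^2=\frac12\sum_kc_k(t)^2$.

**1. Size of the variance.** Since $|\tau_s-\eta\beta s|\le C$, the function $s\mapsto\psi(s_0+\tau_s-k)$ is supported in an interval $I_k$ of length $C/\beta$ about $k/(\eta\beta)$. Hence $0\le c_k\le C\alpha_t$. Also $\sum_kc_k\le C\beta$, since the translates of $\psi$ have disjoint supports. Thus $\sigma_t^2\le C\beta\alpha_t$.

For $I_k\subset[T,\infty)$, (4) gives
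$$1=\int_{I_k}\psi(s_0+\tau_s-k)\,\dot\tau_s\,ds\le C\beta\int_{I_k}\psi(s_0+\tau_s-k)\,ds .$$
So $c_k\ge c\alpha_t$ whenever $I_k$ lies in the subinterval of Lemma B.1. For large $t$ there are at least $c\beta/\alpha_t$ such indices. Thus $\sigma_t^2\ge c\beta\alpha_t$.

**2. Gaussian limit.** Put $\gamma_k=c_k/\sigma_t$ and $X_k=\cos(2\pi l_k\cdot z)$. Then $\sum\gamma_k^2=2$ and $\max\gamma_k\to0$. For fixed real $b$,
$$\exp\Big(ib\sum\gamma_kX_k\Big)=R_t\exp\Big(-\frac{b^2}2\sum\gamma_k^2X_k^2+o(1)\Big),\qquad R_t=\prod_k(1+ib\gamma_kX_k),$$
uniformly in $z$, and $|R_t|\le e^{b^2}$. By orthogonality,
$$\sum\gamma_k^2X_k^2=1+\tfrac12\sum\gamma_k^2\cos(4\pi l_k\cdot z)\to1\quad\text{in }L^2(\mathbb T^2).$$

The first coordinate of $l_k$ is positive and at least triples at each step. The sums $\sum\epsilon_kl_k$ with $\epsilon_k\in\{0,\pm1\}$ are therefore distinct. So the constant Fourier coefficient of $R_t$ is one, and every other coefficient tends to zero. As $R_t$ is bounded, $\int R_tf\,dz\to1$ for every probability density $f$.

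The conditional characteristic function therefore tends to $e^{-b^2/2}$. Bounded convergence removes the conditioning. The bound on the mean squared error follows from Fatou's lemma for convergence in law. ∎

In this example the sensitivity process grows exponentially. Indeed, $\Pi(y_t/A_t)=\varphi_{\tau_t}(Y)$ for large $t$, the map $y_0\mapsto Y$ is a submersion, and $B$ has eigenvalue $2+\sqrt3$. Hence, almost surely,
$$\liminf_t\, t^{-1}\log\|\partial y_t/\partial y_0\|\ge\eta\beta\log(2+\sqrt3).$$

*Proof of Prop. 2.3.* Let $Z=\Lambda-\Lambda'$ be the difference of two distinct solutions. Then $\frac d{dt}\log\|Z\|\le-\beta(1-\kappa)$, which proves (i).

Since $h+\lambda$ is bounded, every solution eventually lies in a ball of radius $C$ and has speed at most $C\beta$. For (ii), put $e=Z/\|Z\|$ and $M_j=\int_0^1Dh_j(\Lambda'+sZ)\,ds$. Then $\|\dot e\|\le C\beta$ and
$$\tfrac d{dt}\log\|Z\|=\beta\Big[-1+\sum_jw_j(\xi_t)\,e^{\mathsf T}M_je\Big].$$
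Choose $T_0$ so that the average of each $w_j(\xi_t)$ over any interval of length $T_0$ is at most $1/(4NL)$ in modulus. On such an interval, $e^{\mathsf T}M_je$ varies by at most $C[\beta+\varpi(C\beta)]$. If $c$ is small, the bracket therefore averages to at most $-\frac12$.

For (iii), write
$$\Lambda_t=e^{-\beta t}\Lambda_0+\beta\sum_j\int_0^te^{-\beta(t-s)}w_j(\xi_s)h_j(\Lambda_s)\,ds .$$
Under (S2), each $w_j(\xi_s)$ has a bounded primitive. Integrating by parts, and using $\|\frac d{ds}h_j(\Lambda_s)\|\le C\beta$ for almost every large $s$, gives $\limsup\|\Lambda_t\|\le C\beta$. Lemma B.1 transfers this bound to $\Theta_t$. ∎
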